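\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{exx}{Example}
\newenvironment{proofof}[1]{\par\smallskip{\em Proof of #1.}}{\hfill $\blacksquare$\par\smallskip}

\newcommand\real{\ensuremath{{\mathbb R}}}
\newcommand{\smallmat}[1]{\left[ \begin{smallmatrix}#1 \end{smallmatrix} \right]}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf A converse dissipativity theorem for $p$-dominant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The dissipativity theorem of Forni and Sepulchre bounds the dimension of the asymptotic behavior of a feedback loop whose components have indefinite storages with a common rate. We prove a converse. Fix a rate $\lambda>0$, an integer $q\ge2$, and a quadratic supply that satisfies two sign conditions, as the passivity and gain supplies do. Let $\dot x=f(x)+Bu$, $y=Cx$ be controllable, with controllable and observable linearizations. Let its environment range over the strictly $q$-dissipative systems of any order with rate $\lambda$ and the complementary supply. Exactly one of two things happens. Either the system has a differential storage, possibly state-dependent and non-quadratic, with $p$ negative directions, and every closed loop has $p+q$ dominant directions on its compact invariant sets. Or the closed loops are universal: every smooth, compactly supported, periodically forced dynamics of every dimension occurs, up to a time scale, on an attracting invariant manifold. In the first case, under a stabilizability assumption, all such dynamics of dimension $p+q$ occur. For minimal linear systems, the matrix inequality of $p$-dissipativity is therefore necessary and sufficient for a uniform bound on the dimension of attractors. The dichotomy fails for $q\le1$.
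\end{abstract}

\section{Introduction}

Dissipativity theory \cite{Willems} certifies the behavior of a system against a whole class of environments. For stability, its authority also rests on converse theorems, which show in various settings that a system must be passive if it is to be stable with every passive environment \cite{Colgate,Stramigioli,KhongSchaft,KhongKao}.

Forni and Sepulchre \cite{FS17,FS19} carried the theory beyond stability. Their storages are indefinite quadratic forms, like those of Smith \cite{Smith}. If a system is $p$-dissipative and its environment is $q$-dissipative, with the same rate $\lambda$ and complementary supplies, then the loop is $(p+q)$-dominant. Its asymptotic behavior has dimension at most $p+q$, whatever the number of states. The theorem has led to circle, small gain and graphical criteria for dominance \cite{Miranda,Padoan,Chen}. These are sufficient conditions. A converse Lyapunov theorem is available for closed switched linear systems \cite{Berger}, but we know of no result that derives $p$-dissipativity from the asymptotic behavior of interconnections. One could suspect that the common rate is an artifact of the proof, or that a slight loss of dissipativity only costs a dimension or two.

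This paper shows that neither is the case when $q\ge2$ and $\lambda>0$. Consider a nonlinear system that is controllable, with controllable and observable linearizations, and a supply such as passivity or gain. Suppose that a single variation, along a single trajectory, rules out the dissipation inequality. Then $q$-dissipative environments produce arbitrary periodically forced dynamics, with attractors of arbitrarily large dimension. The size of the violation plays no role. If there is no such variation, the system has a differential storage of a well defined degree $p$. Under a stabilizability assumption, $p+q$ is then exactly the largest dimension in which all dynamics can be produced. The degree of a storage thus has a meaning that does not refer to a certificate: it counts the dimensions that a system adds to the repertoire of its environment.

Section \ref{sec:storage} defines storages and environments and gives the direct theorem in the generality needed for a converse. Section \ref{sec:converse} states the converse and illustrates it on a mass-spring-damper system. Section \ref{sec:periodic} contains the key step, which turns a violation of dissipativity into complete control of the monodromy of a linear periodic loop. Section \ref{sec:realization} passes to nonlinear time-invariant loops. Section \ref{sec:low} shows that the restriction $q\ge2$ cannot be dropped.

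\section{Differential storages and $p$-dominance}
\label{sec:storage}

We consider the open system $\Sigma$ and its linearization,
\begin{equation}
\label{eq:sigma}
\left\{\begin{aligned}\dot x&=f(x)+Bu\\ y&=Cx\end{aligned}\right.
\qquad
\left\{\begin{aligned}\dot{\delta x}&=\partial f(x)\delta x+B\delta u\\ \delta y&=C\delta x\end{aligned}\right.
\end{equation}
with $x\in\real^n$ and $f$ smooth. A \emph{trajectory} is a solution of the first system, and a \emph{variation} is a solution of the second along a trajectory. Inputs are piecewise continuous. Periodic trajectories have periodic inputs, and include equilibria for constant inputs.

We call $\Sigma$ \emph{minimal} if any state can be steered to any other, and if the linearization along each trajectory is controllable and observable on each interval of positive length. For linear systems this is the usual notion. It also holds for $f(x)=Ax+B\varphi(Cx)$ whenever $(A,B,C)$ is minimal.

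Throughout the paper we fix a rate $\lambda>0$ and a supply $s(y,u)=y^TQy+2y^TLu+u^TRu$ such that
\begin{equation}
\label{eq:supply}
R\ge0,\qquad s(y,Ky)<0\ \text{ for all } y\neq0,
\end{equation}
for some matrix $K$. Any such $K$ is an \emph{admissible gain}. The passivity supply $2y^Tu$ satisfies \eqref{eq:supply} with $K=-I$, and the gain supply $\gamma^2|u|^2-|y|^2$ satisfies it with $K=0$.

\begin{defi}
\label{def:storage}
A \emph{storage} for $\Sigma$ is a function $S(x,\delta x)$, homogeneous of degree two in $\delta x$ and bounded on compact sets, such that every variation satisfies
\begin{equation}
\label{eq:dissipation}
\Big[e^{2\lambda t}S(x,\delta x)\Big]_{t_0}^{t_1}\le\int_{t_0}^{t_1}e^{2\lambda t}s(\delta y,\delta u)\,dt .
\end{equation}
It has \emph{degree} $p$ if each $S(x,\cdot)$ is negative definite on a subspace of dimension $p$ and positive definite on a subspace of dimension $n-p$.
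\end{defi}

Storages of this general form go back to \cite{FS13} in the positive case. The storages of \cite{FS17} are the constant ones, $S=\delta x^TP\delta x$ with $P$ of inertia $(p,0,n-p)$. For $f(x)=Ax$, \eqref{eq:dissipation} is then the matrix inequality of $p$-dissipativity,
\begin{equation}
\label{eq:lmi}
\smallmat{A^TP+PA+2\lambda P-C^TQC&\ PB-C^TL\\ B^TP-L^TC&-R}\le0 .
\end{equation}

Call a variation \emph{active} if $\delta x(t_0)=\delta x(t_1)=0$ and the right-hand side of \eqref{eq:dissipation} is negative. The first part of the next proposition is the classical construction of the required supply \cite{Willems,Schaft}, applied to variations.

\begin{prop}
\label{prop:storage}
Let $\Sigma$ be minimal.
\begin{enumerate}
\item $\Sigma$ has a storage if and only if it has no active variation. If $\Sigma$ is linear, the storage can be taken constant and quadratic.
\item Every storage has a degree $p$. For every admissible gain $K$ and along every $\tau$-periodic trajectory, the system $\dot{\delta x}=(\partial f(x)+BKC)\delta x$ has $p$ multipliers of modulus greater than $e^{-\lambda\tau}$ and $n-p$ of smaller modulus. In particular, $p$ does not depend on the storage.
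\end{enumerate}
\end{prop}
\begin{proof}
1) A storage vanishes at $\delta x=0$, so it excludes active variations. Conversely, suppose that there is none. Let $S(x,\xi)$ be the infimum of $\int_{-T}^0e^{2\lambda t}s\,dt$ over all $T>0$, all trajectories with $x(0)=x$, and all variations with $\delta x(-T)=0$ and $\delta x(0)=\xi$.

For $x$ in a compact set, the unforced trajectories through $x$ exist on a common interval around $0$, and their Gramians depend continuously on $x$. Hence $\delta x$ can be steered from $0$ to $\xi$ before time $0$, and from $\xi$ to $0$ after time $0$, each at a weighted supply of at most $c|\xi|^2$. The first transfer gives $S\le c|\xi|^2$. Appending the second to any variation in the infimum gives $S\ge-c|\xi|^2$. Homogeneity is clear, and \eqref{eq:dissipation} follows by concatenation.

If $\Sigma$ is linear, $S$ does not depend on $x$. The variations, extended by zero to the past, form a vector space on which the integral is quadratic. The parallelogram identity passes to the infimum, so $S$ is a quadratic form.

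2) Let $M$ be $e^{\lambda\tau}$ times the monodromy matrix at a point $x$ of the trajectory. By \eqref{eq:supply}, \eqref{eq:dissipation} and observability, there is $c>0$ such that
$$
\textstyle c\sum_{i=0}^{j-1}|M^i\xi|^2\le S(x,\xi)-S(x,M^j\xi)
$$
for all $\xi$ and $j$. Bounded forward orbits of $M$ therefore tend to zero, so $M$ has no eigenvalue on the unit circle. Letting $j\to\infty$ shows that $S(x,\cdot)$ is positive definite on the stable subspace. Replacing $\xi$ by $M^{-j}\xi$ shows that it is negative definite on the unstable subspace. A negative and a positive subspace meet only at $0$, so these two dimensions are determined by $S(x,\cdot)$. They do not depend on $x$, because any two states lie on a common periodic trajectory.
\end{proof}

We now close the loop. An integer $r\ge1$ is fixed from here on.

\begin{defi}
\label{def:environment}
An \emph{environment of degree $q$} is a system
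$$
\dot z=g(z,y),\qquad u=h(z,y),\qquad z\in\real^N,
$$
of any order $N$, with $g,h$ of class $C^r$, whose linearization satisfies
\begin{multline}
\label{eq:env}
2\delta z^TJ(\dot{\delta z}+\lambda\delta z)+s(\delta y,\delta u)\\
\le-\varepsilon\big(|\delta z|^2+|\delta y|^2+|\delta u|^2\big)
\end{multline}
for all $z,y,\delta z,\delta y$. Here $\varepsilon>0$, and $J$ is a constant symmetric matrix of inertia $(q,0,N-q)$.
\end{defi}

This is differential $q$-dissipativity for the supply $-s$, as in \cite{FS17}, except that $g$ and $h$ are general and the strictness extends to the port variables. Conditions \eqref{eq:supply} are natural: \eqref{eq:lmi} forces $R\ge0$, and \eqref{eq:env} makes $\partial_yh$ an admissible gain.

The direct theorem survives the passage to general storages. Its proof, given in the appendix, follows the usual argument for indefinite Lyapunov forms \cite{Lewowicz,FS19}.

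\begin{prop}
\label{prop:direct}
Let $\Sigma$ be minimal, with a storage of degree $p$. Let $\Omega$ be a compact invariant set of its loop with an environment of degree $q$, with state $X=(x,z)$. Over $\Omega$, the linearized flow has an invariant splitting $\mathcal D\oplus\mathcal T$ with $\dim\mathcal D=p+q$. For some $c,\gamma>0$ and all $t\ge0$,
\begin{equation}
\label{eq:splitting}
\begin{aligned}
|\delta X(-t)|&\le ce^{(\lambda-\gamma)t}|\delta X(0)|&&\text{on }\mathcal D,\\
|\delta X(t)|&\le ce^{-(\lambda+\gamma)t}|\delta X(0)|&&\text{on }\mathcal T .
\end{aligned}
\end{equation}
If the storage is constant and quadratic, then $\Omega$ has Hausdorff dimension at most $p+q$.
\end{prop}

\section{$p$-dissipativity or universality}
\label{sec:converse}

A \emph{model of dimension} $d=k+1\ge2$ is a system
\begin{equation}
\label{eq:model}
\dot\theta=1,\qquad\dot\eta=F(\theta,\eta)
\end{equation}
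on $\mathcal M=(\real/\mathbb Z)\times\{\eta\in\real^k:|\eta|\le1\}$, where $F$ is smooth and vanishes near the boundary. After rescaling and a cutoff, any bounded part of a smooth autonomous or periodically forced dynamics on $\real^k$ is the $\eta$-component of a model.

\begin{defi}
\label{def:realize}
A closed loop \emph{realizes} the model \eqref{eq:model} if there is a $C^r$ embedding $\iota$ of $\mathcal M$ in its state space with two properties.
\begin{enumerate}
\item For some $\omega>0$, $\iota(\theta(\omega t),\eta(\omega t))$ is a closed-loop solution for every solution of \eqref{eq:model}.
\item For some $c,\gamma>0$, every closed-loop solution $X$ that starts sufficiently near an interior point of $\iota(\mathcal M)$ is tracked by a solution $\bar X$ on $\iota(\mathcal M)$: for $t\ge0$,
$$|X(t)-\bar X(t)|\le ce^{-\gamma t}\operatorname{dist}(X(0),\iota(\mathcal M)).$$
\end{enumerate}
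\end{defi}

By an \emph{attractor} we mean a compact, invariant, asymptotically stable set. A realization maps each attractor in the interior of $\mathcal M$ to an attractor of the closed loop. The two main results are proved in Sections \ref{sec:periodic} and \ref{sec:realization}.

\begin{thm}
\label{thm:dichotomy}
Let $\Sigma$ be minimal, let $\lambda>0$ and $q\ge2$, and let the supply satisfy \eqref{eq:supply}. Exactly one of the following holds.
\begin{enumerate}
\item $\Sigma$ has a storage, of some degree $p$. Every loop with an environment of degree $q$ then has the splitting \eqref{eq:splitting} on its compact invariant sets. No such loop realizes the model $F=0$ in a dimension greater than $p+q$.
\item Every model of every dimension is realized by the loop of $\Sigma$ with some environment of degree $q$.
\end{enumerate}
\end{thm}

We say that $\Sigma$ is \emph{admissibly stabilizable} if some admissible gain $K$ makes $\dot{\delta x}=(\partial f(x)+BKC)\delta x$ exponentially stable along some smooth periodic trajectory. For the gain supply, one exponentially stable equilibrium is enough.

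\begin{thm}
\label{thm:degree}
In case 1) of Theorem \ref{thm:dichotomy}, suppose that $\Sigma$ is admissibly stabilizable. Then every model of dimension $p+q$ is realized by the loop of $\Sigma$ with some environment of degree $q$.
\end{thm}

For linear systems, a qualitative property of the closed loops thus forces both the constant quadratic storage and the common rate.

\begin{cor}
\label{cor:linear}
Let $\Sigma$ be linear and minimal, and let $q\ge2$. The attractors of its loops with environments of degree $q$ have uniformly bounded Hausdorff dimension if and only if \eqref{eq:lmi} has a symmetric solution $P$. In that case $P$ has inertia $(p,0,n-p)$ for some $p$, and $p+q$ is a bound.
\end{cor}
\begin{proof}
If $P$ exists, apply Propositions \ref{prop:storage} and \ref{prop:direct}. If not, $\Sigma$ has no storage by Proposition \ref{prop:storage}. Theorem \ref{thm:dichotomy} then realizes models in which the sphere $|\eta|=\frac12$ is attracting, for every $k$.
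\end{proof}

For nonlinear systems, the theorems identify the loads that keep every $2$-dissipative oscillator planar (the proof is in the appendix).

\begin{cor}
\label{cor:planar}
Let $\Sigma$ be minimal and admissibly stabilizable, with $f$ globally Lipschitz. If $\Sigma$ has a storage of degree $0$, then each compact invariant set of each loop with an environment of degree $2$ projects injectively into a plane. Otherwise, one of these loops has a hyperbolic strange attractor.
\end{cor}

The closest precedent that we know is in the theory of inertial manifolds. Eden, Kalantarov and Zelik \cite{EKZ} consider a self-adjoint operator that violates the spectral gap condition at every index. They construct semilinear parabolic equations whose attractors lie in no finite-dimensional Lipschitz manifold. There, the nonlinearity acts on infinitely many modes. In Theorem \ref{thm:dichotomy}, one violation at one port suffices, although the rest of the loop satisfies a strict dissipation inequality of fixed degree.

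\begin{exx}
Take the mass-spring-damper system of \cite{FS17},
$$
\dot x_1=x_2,\qquad\dot x_2=\phi(x_1)-8x_2+u,\qquad y=x_2,
$$
with the passivity supply, $q=2$, and a stiffness $\kappa=-\partial\phi$ that is positive everywhere. It is minimal, and the admissible gain $K=-1$ stabilizes its equilibria. A constant storage must satisfy $PB=C^T$, so $P=\diag(-a,1)$. The remaining condition is
$$
\smallmat{2\lambda a&a+\kappa\\ a+\kappa&\ 2(8-\lambda)}\ge0 .
$$
Since $(a+\kappa)^2\ge4a\kappa$, it requires $\kappa\le\lambda(8-\lambda)$. The choice $a=\lambda(8-\lambda)$ works for all such $\kappa$.

If $\sup\kappa\le\lambda(8-\lambda)$, all closed-loop attractors therefore have dimension at most three, and every model of dimension three is realized. Otherwise the linearization at some forced equilibrium has an active variation, and every model of every dimension is realized. For the linear spring $\kappa=1$, the worst-case dimension is finite exactly when $4-\sqrt{15}\le\lambda\le4+\sqrt{15}$. For the hardening spring $\phi=-x_1-x_1^3$, it is infinite at every positive rate.
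\end{exx}

\section{Linear periodic environments}
\label{sec:periodic}

In this section $\Sigma$ is minimal. We work with its linearization along a smooth $\tau$-periodic trajectory $(x_0,u_0)$. Dropping the symbol $\delta$, we write it as $\dot x=A(t)x+Bu$, $y=Cx$. A \emph{linear periodic environment} is a system
\begin{equation}
\label{eq:linenv}
\dot\xi=G(t)\xi+H(t)y,\qquad u=Ky+D(t)\xi,
\end{equation}
where $K$ is an admissible gain and the coefficients are smooth, of period $T\in\tau\mathbb N$, such that
\begin{equation}
\label{eq:linineq}
2\xi^TJ(\dot\xi+\lambda\xi)+s(y,u)\le0
\end{equation}
for a constant nonsingular symmetric $J$. Its degree is the number of negative eigenvalues of $J$. It is \emph{strict} if the left-hand side of \eqref{eq:linineq} is negative definite in $(\xi,y)$ at all times. The loop is \emph{$k$-neutral} if $1$ is a semisimple multiplier of multiplicity $k$ and all other multipliers lie in the open unit disc.

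\begin{lem}
\label{lem:smooth}
If $\Sigma$ has an active variation, then it has a smooth $\tau$-periodic trajectory that carries a smooth active variation supported in $(0,\tau)$.
\end{lem}
\begin{proof}
Steer the trajectory back to its initial state, and extend the variation by zero. This gives a closed trajectory on some interval $[0,\tau]$. Approximate its input in $L^2$ by smooth inputs supported in $(0,\tau)$. The linearization is controllable, so the endpoint map is a submersion, and it remains one along the span of $n$ suitable inputs of this kind. By the implicit function theorem, small corrections in that span restore $x(\tau)=x(0)$. Approximate and correct $\delta u$ in the same way, so that $\delta x(\tau)=0$. The weighted supply converges, so it is eventually negative.
\end{proof}

Without a dissipation constraint, the assignment of multipliers by periodic feedback is classical \cite{Brunovsky}. The next proposition shows that one active variation removes every restriction that \eqref{eq:linineq} places on the monodromy.

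\begin{prop}
\label{prop:monodromy}
Take a trajectory as in Lemma \ref{lem:smooth} and $k\ge1$. There is $T\in\tau\mathbb N$ such that every matrix of size $n+k+2$ with positive determinant is the monodromy matrix of the loop with a $T$-periodic linear environment of degree one.
\end{prop}
\begin{proof}
Let $\xi=(\alpha,\beta,\zeta)\in\real\times\real\times\real^k$ and
$$
\xi^TJ\xi=2\alpha\beta+|\zeta|^2=-\rho^2+\sigma^2+|\zeta|^2,
$$
where $\rho=(\alpha-\beta)/\sqrt2$ and $\sigma=(\alpha+\beta)/\sqrt2$. Put $u=Ky+v$, so that
$$
s(y,u)=-y^TQ_0y+2y^TL_0v+v^TRv,\qquad Q_0>0 .
$$
Multiply all signals by $e^{\lambda t}$. This removes $\lambda$ from \eqref{eq:linineq} and gives $\dot x=(A(t)+BKC+\lambda I)x+Bv$. Let $\Phi(t)$ be the fundamental matrix of this system and set $\tilde x=\Phi(t)^{-1}x$. When the environment is \emph{idle}, meaning $\dot\xi=0$ and $v=0$, the vector $(\tilde x,\xi)$ is constant.

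We construct a list of linear operations on $(\tilde x,\xi)$. Each can start at any multiple of $\tau$ and lasts a bounded number of periods. Each is idle near its two ends, so they concatenate smoothly.

\emph{Internal operations.} Let $JG_0+G_0^TJ\le0$, and let $\varphi\ge0$ be a smooth pulse of unit integral. Then $\dot\xi=\varphi(t)G_0\xi$, $v=0$ satisfies \eqref{eq:linineq} and applies $e^{G_0}$ to $\xi$. This gives all rotations of $(\sigma,\zeta)$, all dilations of $\rho$, all contractions of $\sigma$, and the shears $\beta\mapsto\beta-c\alpha$ with $c\ge0$.

\emph{Modulation.} For smooth compactly supported signals $a(t)$ and $b(t)$, set $\dot\alpha=0$, $\dot\zeta=0$, $v=a\alpha$ and
\begin{equation}
\label{eq:modulator}
\dot\beta=(Q_0b-L_0a)^Ty-\tfrac12(b^TQ_0b+a^TRa)\alpha .
\end{equation}
Then \eqref{eq:linineq} holds for every choice of $a$ and $b$, because
$$
2\xi^TJ\dot\xi+s(y,u)=-(y-b\alpha)^TQ_0(y-b\alpha).
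$$
We use \eqref{eq:modulator} in three ways.

\emph{The reverse shear.} Take $n+1$ consecutive translates, by multiples of $\tau$, of the active variation. Let $(x_*,a,b)$ be the signals $(x,v,y)$ of a nontrivial linear combination. We choose it so that
\begin{equation}
\label{eq:orthogonal}
\textstyle\int(Q_0b-L_0a)^TC\Phi\,dt=0,
\end{equation}
which imposes only $n$ linear conditions. The translates have disjoint supports, so $c:=-\frac12\int s(b,Kb+a)\,dt$ is positive. In closed loop, $x=\Phi\tilde x_{\rm in}+x_*\alpha$ and $y=C\Phi\tilde x_{\rm in}+b\alpha$, where $\tilde x_{\rm in}$ is the initial value of $\tilde x$. Since $x_*$ returns to zero, $\tilde x$ returns to $\tilde x_{\rm in}$. By \eqref{eq:modulator} and \eqref{eq:orthogonal}, the only net effect is $\beta\mapsto\beta+c\alpha$. Scaling the combination gives every $c>0$. Shears of both signs are now available.

\emph{Writing.} Take $b=Q_0^{-1}L_0a$. By controllability, $\int\Phi^{-1}Ba\,dt$ can be any vector $e$. The effect is $\tilde x\mapsto\tilde x+e\alpha$ together with a shear, which we then undo.

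\emph{Reading.} Take $a=0$. By observability, $\int b^TQ_0C\Phi\,dt$ can be any row vector $e^T$. The effect is $\beta\mapsto\beta+e^T\tilde x$ together with a shear, which we then undo.

The roles of $\alpha$ and $\beta$ can be exchanged throughout. The two families of shears generate $SL(2,\real)$, hence the rotations of $(\rho,\sigma)$. With the rotations of $(\sigma,\zeta)$, these generate $SO(k+2)$. Conjugating the shears by $SO(k+2)$ gives all elementary matrices in the coordinates $(\alpha,\beta,\zeta)$. Writing and reading give those that link $\alpha$ to a coordinate of $\tilde x$, and commutators give the rest. Gaussian elimination then gives every matrix of determinant one. A dilation of $\rho$ or a contraction of $\sigma$ adjusts the determinant.

At each stage the number of factors is bounded in terms of $n$ and $k$ alone. After padding with idle periods, every $M$ with $\det M>0$ is therefore obtained in the same time $T$. We arrange that the last period is idle. In the original variables the monodromy matrix is $e^{-\lambda T}\diag(\Phi(T),I)M$, which is arbitrary with positive determinant.
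\end{proof}

\begin{prop}
\label{prop:neutral}
If $\Sigma$ has no storage, then for every $k\ge1$ there are a smooth periodic trajectory and a strict linear periodic environment of degree one whose loop is $k$-neutral.
\end{prop}
\begin{proof}
By Proposition \ref{prop:storage}, the construction above applies. Assign the monodromy matrix $\diag(\frac12I_{n+2},2I_k)$, whose second block acts on $\zeta$. Add $-\varepsilon J\xi$ to $\dot\xi$. Since $J^2=I$, this adds $-2\varepsilon|\xi|^2$ to the left-hand side of \eqref{eq:linineq}, which equals $-y^TQ_0y$ at $\xi=0$. The environment is now strict.

Let $M_{ij}$ be the blocks of the perturbed monodromy matrix. For small $\varepsilon$, the matrix
$$
U=\big(M_{22}+M_{21}(I-M_{11})^{-1}M_{12}\big)^{-1}
$$
is close to $\frac12I$, so $\log U$ has negative definite symmetric part. In the last period $\zeta$ is decoupled, with $\dot\zeta=-(\lambda+\varepsilon)\zeta$. Adding $\varphi(t)(\log U)\zeta$ there preserves strictness and multiplies the second block row by $U$. The new monodromy matrix fixes each vector $((I-M_{11})^{-1}M_{12}\zeta,\zeta)$. It is close to $\diag(\frac12I,I)$, so its other $n+2$ eigenvalues are close to $\frac12$.
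\end{proof}

When $\Sigma$ has a storage, the reverse shear is not available. The environment can still use the $p$ dominant modes of $\Sigma$ as a memory.

\begin{prop}
\label{prop:memory}
Let $\Sigma$ be admissibly stabilizable, with a storage of degree $p$. Along the stabilized trajectory there is a strict linear periodic environment of degree one whose loop is $(p+1)$-neutral.
\end{prop}
\begin{proof}
Let $\Psi(t)$ be the fundamental matrix of the stable system $\dot x=(A(t)+BKC)x$. By Proposition \ref{prop:storage}, there is $\mu\in(0,\lambda)$ such that exactly $p$ eigenvalues of $\Psi(\tau)$ have modulus greater than $e^{-\mu\tau}$. Let $\pi$ be their spectral projector and $\mathcal H$ its range. Take the scalar environment
$$
\dot\rho=(\varphi(t)-\mu)\rho+H(t)y,\qquad u=Ky+D(t)\rho,
$$
with $J=-1$. There is $\gamma>0$ such that it is strict whenever $\varphi\ge0$ and $|H|,|D|\le\gamma$. Put $\hat\rho=e^{\mu t}\rho$ and $\hat x=\pi\Psi(t)^{-1}x$. Using only one of $\varphi$, $D$, $H$ during $[j\tau,(j+1)\tau]$, we can
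\begin{itemize}
\item multiply $\hat\rho$ by any number $c\ge1$;
\item add $e\hat\rho$ to $\hat x$, for any $e\in\mathcal H$ with $|e|\le\epsilon_j$, where $\epsilon_j>0$;
\item add $e^T\hat x$ to $\hat\rho$, for any $e\in\mathcal H$ with $|e|\le\ell_j$, where $\ell_j\to\infty$.
\end{itemize}
None of these changes $(I-\pi)\Psi(t)^{-1}x$. The second item follows from controllability. For the third, observability lets us add $w^T(e^{\mu\tau}\Psi(\tau))^j\Psi(t)^{-1}x$ to $\hat\rho$ for all $w$ in a fixed ball, and $\pi(e^{\mu\tau}\Psi(\tau))^{-j}\to0$.

Fix a unit vector $e\in\mathcal H$ and a starting period $j$, and put $\epsilon=\epsilon_{j+1}$. Multiply $\hat\rho$ by $c_1$ and add $\epsilon e\hat\rho$ to $\hat x$. Wait until it is possible to subtract $e^T\hat x/\epsilon$ from $\hat\rho$, and do so. Multiply $\hat\rho$ by a large $c_2$ and add $(\epsilon/c_2)e\hat\rho$ to $\hat x$. The net effect is the \emph{exchange}
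$$
(\hat\rho,\,e^T\hat x)\mapsto(-a\,e^T\hat x,\,b\hat\rho),\qquad a=c_2/\epsilon,\quad b=c_1\epsilon,
$$
which fixes the part of $\hat x$ orthogonal to $e$. All $a,b$ above a threshold are allowed. The threshold and the duration depend only on $j$. Hence one threshold $c\ge1$ and one bound on the total time serve for all sequences of at most $4p(p+1)$ exchanges that start at time $0$.

Two exchanges multiply $e^T\hat x$ by any number below $-c^2$, and $\hat\rho$ by $-c^2$. Four exchanges multiply $e^T\hat x$ by any number above $c^4$, and $\hat\rho$ by $c^4$. Running through an orthonormal basis, at most $4p$ exchanges apply to $\hat x$ any symmetric matrix whose eigenvalues have modulus at least $c^4$. They multiply $\hat\rho$ by a bounded number with the sign of the determinant.

Let $T$ be a large even multiple of $\tau$. On $\mathcal H$, the map $\Psi(T)^{-1}$ has positive determinant, and by stability its singular values are as large as we wish. Use its polar decomposition, and write the orthogonal factor as a product of at most $p$ reflections. After rescaling the factors, the map is a product of at most $p+1$ symmetric matrices of the kind above. Apply it to $\hat x$. This multiplies $\hat\rho$ by a bounded positive number, which a final multiplication raises to $e^{\mu T}$. The monodromy matrix is then the identity on $\mathcal H\times\real$, and the stable map $\Psi(T)$ on $\ker\pi$.
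\end{proof}

\section{Differential analysis and realization}
\label{sec:realization}

The next proposition turns neutral modes into prescribed nonlinear dynamics. It adapts two known devices: the realization of vector fields on center manifolds \cite{Polacik}, and the use of a planar oscillator to generate periodic coefficients \cite{EKZ}. The point is to preserve \eqref{eq:env} globally, at the cost of only one more negative direction.

We use the global center manifold theorem in the following form (see \cite[Ch.~6 and 9]{Henry} and \cite{Vanderbauwhede}, after a Floquet transformation). Let $\dot Z=\mathbf A(t)Z$ be $T$-periodic and $k$-neutral. Let the columns of $\mathbf E(t)$ and of $\Pi(t)^T$ be $k$ periodic solutions of this system and of its adjoint, with $\Pi\mathbf E=I$. Add a $C^r$ perturbation whose period is a multiple of $T$ and which is bounded together with its $Z$-derivatives up to order $r$. Suppose that its $C^1$ norm in $Z$ is below a threshold, which does not depend on its period. Then the solutions with $Z-\mathbf E\Pi Z$ bounded on $\real$ fill a graph
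\begin{equation}
\label{eq:graph}
Z=\mathbf E(t)\eta+W(t,\eta),\qquad\Pi W=0,\qquad\eta\in\real^k .
\end{equation}
The map $W$ is $C^r$, has the period of the perturbation, and has bounded $\eta$-derivatives up to order $r$. Its $C^1$ norm in $\eta$ tends to zero with that of the perturbation. Every solution is exponentially tracked by a solution on the graph, as in Definition \ref{def:realize}.

\begin{prop}
\label{prop:realize}
Let $\Sigma$ be minimal, $q\ge2$ and $k\ge1$. Suppose that, along some smooth periodic trajectory, a strict linear periodic environment of degree $q-1$ gives a $k$-neutral loop. Then every model of dimension $k+1$ is realized by the loop of $\Sigma$ with an environment of degree $q$.
\end{prop}
\begin{proof}
\emph{Step 1: access to the neutral modes.} Write the linear loop as $\dot X=\mathcal A(t)X$, with $X=(x,\xi)$. Let $E(t)$ and $E_*(t)$ collect $k$ periodic solutions of this system and of its adjoint, with $E_*^TE=I$. Put
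\begin{gather*}
\mathcal B=\diag(B,I),\qquad\mathcal C=\diag(C,I),\\
E_c=\mathcal B^TE_*,\qquad E_o=\mathcal CE .
\end{gather*}
For $\eta\ne0$, the function $E_o(t)\eta$ cannot vanish on an interval. Otherwise $\xi$, $y$ and $u$ would vanish there, and so would $x$ by observability. Dually, controllability shows that $E_c(t)\eta$ cannot vanish on an interval. For $\gamma>0$, the periodic matrices
\begin{align*}
\Gamma_o(t)&=\textstyle\gamma\int_0^\infty e^{-2\lambda t'}(E_o^TE_o)(t-t')\,dt',\\
\Gamma_c(t)&=\textstyle\gamma\int_0^\infty e^{-2\lambda t'}(E_c^TE_c)(t+t')\,dt'
\end{align*}
are therefore positive definite. Add to the environment two filters, with states $\xi_o,\xi_c\in\real^k$ and storage $|\xi_o|^2+|\xi_c|^2$:
\begin{equation}
\label{eq:filters}
\begin{aligned}
\dot X&=\mathcal AX+\gamma\mathcal BE_c\xi_c,\\
\dot\xi_o&=-2\lambda\xi_o+\gamma E_o^T\mathcal CX,\\
\dot\xi_c&=-2\lambda\xi_c+w .
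\end{aligned}
\end{equation}
The filters read only $y$ and $\xi$, and act only on $u$ and $\dot\xi$. For $w=0$ and a small $\gamma$, now fixed, this is a strict environment of degree $q-1$. The loop is block triangular, so it is still $k$-neutral. For its state $Z=(X,\xi_o,\xi_c)$, differentiation shows that
$$
\mathbf E\eta=(E\eta,\Gamma_o\eta,0),\qquad\Pi Z=E_*^TX+\Gamma_c\xi_c,
$$
and that $\frac{d}{dt}(\Pi Z)=\Gamma_cw$ for every input $w$.

\emph{Step 2: prescribing the dynamics.} Connect this environment to the nonlinear system $\Sigma$ through the deviations $y-y_0(t)$ and $u-u_0(t)$. Let $\kappa Z$ collect $x-x_0(t)$ and the states of the environment, for a small $\kappa>0$. Then $Z$ satisfies \eqref{eq:filters} with an additional term $\mathbf n(t,Z)$, the rescaled Taylor remainder of $f$. Cut $\mathbf n$ off outside a fixed ball that contains in its interior all $\mathbf E(t)\eta$ with $|\eta|\le1$. Its $C^r$ norm in $Z$ is then $O(\kappa)$.

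Extend $F$ by zero, let $1/\omega$ be a large multiple of $T$, and set
$$
w^*(t,Z)=\Gamma_c^{-1}\big(\omega F(\omega t,\Pi Z)-\Pi\mathbf n(t,Z)\big).
$$
With $w=w^*$, the variable $\eta=\Pi Z$ satisfies $\dot\eta=\omega F(\omega t,\eta)$ exactly. For small $\kappa$ and $\omega$, this system has an invariant graph \eqref{eq:graph}.

The environment cannot use $w^*$, which depends on $x$. On the graph, however, $\xi_o$ is a $C^1$-small perturbation of $\Gamma_o(t)\eta$, so $\eta\mapsto\xi_o$ is a diffeomorphism of $\real^k$. Hence the restriction of $w^*$ to the graph is a $C^r$ function $w(t,\xi_o)$. Use this function in place of $w^*$. The graph stays invariant and carries the same solutions. The $C^1$ norm of $w$ in $\xi_o$ tends to zero with $\kappa$ and $\omega$. The graph is therefore the center manifold of the new system, and it has the tracking property. Solutions that track its part $|\eta|\le1$ closely never meet the cutoff.

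In the original scale, the nonlinear term of the environment is $\kappa w(t,\xi_o/\kappa)$. Its Jacobian is small, so strictness is preserved. We now have an environment of period $1/\omega$, with bounded Jacobians, that satisfies \eqref{eq:env} with degree $q-1$ uniformly in $t$. Denote its whole state by $\xi=(\rho,\xi')$, in coordinates where $J=\diag(\pm1)$ and $\rho$ has the sign $-1$.

\emph{Step 3: normalization at infinity.} Write $\hat y=y-y_0$ and $\hat u=u-u_0$. The environment
\begin{equation}
\label{eq:reference}
\dot\xi=-\lambda\xi-\tfrac\lambda2J\xi,\qquad\hat u=K\hat y
\end{equation}
satisfies \eqref{eq:env} with the same $J$. Since $R\ge0$, inequality \eqref{eq:env} is convex in the Jacobians. Combine the two environments with weights $\chi$ and $1-\chi$, where $\chi(\xi,\hat y)\in[0,1]$ is smooth, has compact support, and equals $1$ on a large ball. Their difference grows at most linearly. A cutoff on a logarithmic scale makes $|\nabla\chi|(1+|\xi|+|\hat y|)$ as small as we wish. The combination thus satisfies \eqref{eq:env} with a smaller $\varepsilon$.

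Outside a compact set of $(\xi,y)$, it has $\dot\rho=-\lambda\rho/2$ and $u=Ky+v_0(t)$, where $v_0=u_0-Ky_0$. In particular, the partial derivatives of $\dot\xi$ and $u$ with respect to $t$ are bounded.

\emph{Step 4: removal of time.} Replace $(t,\rho)$ by the point $z_1\in\real^2$ with angle $2\pi\omega t$ and radius $\varrho=\varrho_0+\rho$, for a large $\varrho_0$. The angle turns at constant speed. For $\varrho\ge\varrho_0/2$, keep the equations of Step 3. For $\varrho\le\varrho_0/2$, keep \eqref{eq:reference} for $\xi'$ and set
$$
\dot\varrho=-\tfrac\lambda2(\varrho-\varrho_0\psi),\qquad u=Ky+\psi\,v_0(t).
$$
Here $\psi=\psi(\varrho/\varrho_0)$ is a fixed smooth nondecreasing function, equal to $0$ near $0$ and to $1$ on $[\frac13,\infty)$. This defines a time-invariant $C^r$ system on the whole space of $z=(z_1,\xi')$. For large $\varrho_0$ it satisfies $\dot\varrho/\varrho\ge-\lambda/2$ everywhere.

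In the storage, replace $-\delta\rho^2$ by $-|\delta z_1|^2=-\delta\rho^2-\delta\nu^2$, where $\delta\nu=2\pi\omega\varrho\,\delta t$ is the tangential component. The degree becomes $q$. Since $\delta t$ is constant along solutions, the new term contributes
$$
-2(\lambda+\dot\varrho/\varrho)\,\delta\nu^2\le-\lambda\,\delta\nu^2
$$
to the left-hand side of \eqref{eq:env}. The function $\psi$ in the radial equation contributes $-\lambda\psi'\delta\rho^2\le0$. All remaining changes in $\dot{\delta\xi}$ and $\delta u$ come from the dependence on $t$, or from the factor $\psi$ in $u$. They are $O(|\delta z_1|/\varrho_0)$ uniformly. Hence \eqref{eq:env} holds for large $\varrho_0$.

Steps 3 and 4 do not change the dynamics near the part $|\eta|\le1$ of the graph. With $\theta=\omega t$, that part is the required embedding of $\mathcal M$.
\end{proof}

\begin{proofof}{Theorem \ref{thm:dichotomy}}
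Suppose that $\Sigma$ has a storage. Propositions \ref{prop:storage} and \ref{prop:direct} give the degree and the splitting. If a loop realizes $F=0$ in dimension $d$, its linearization has $d$ independent periodic solutions. By \eqref{eq:splitting} they lie in $\mathcal D$, so $d\le p+q$. Thus 1) holds and 2) fails.

Suppose that $\Sigma$ has no storage. Take the environment of Proposition \ref{prop:neutral}, and append $q-2$ decoupled states $\dot z_i=-\lambda z_i/2$ with storages $-z_i^2$. The result is strict and of degree $q-1$, and its loop is $k$-neutral. Proposition \ref{prop:realize} gives 2).
\end{proofof}

\begin{proofof}{Theorem \ref{thm:degree}}
Take the environment of Proposition \ref{prop:memory}, and append $q-2$ decoupled states $\dot z_i=0$ with storages $-z_i^2$. The result is strict and of degree $q-1$, and its loop is $(p+q-1)$-neutral. Apply Proposition \ref{prop:realize}.
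\end{proofof}

\section{Environments of degree zero and one}
\label{sec:low}

The construction uses one negative direction as an amplifier and another as a clock. In general both are needed. The following system is universal with environments of degree two, yet it cannot even oscillate with environments of lower degree.

We use the incremental form of \eqref{eq:env}. Let $\Delta$ denote the difference between two closed-loop solutions that are bounded on $\real$. Average \eqref{eq:env} along the segment between them, use convexity in $\delta u$, and integrate over the past. This gives
\begin{multline}
\label{eq:incremental}
\Delta z(0)^TJ\Delta z(0)+\int_{-\infty}^0e^{2\lambda t}s(\Delta y,\Delta u)\,dt\\
\le-\varepsilon\int_{-\infty}^0e^{2\lambda t}\big(|\Delta z|^2+|\Delta y|^2+|\Delta u|^2\big)dt .
\end{multline}

\begin{prop}
\label{prop:low}
Let $\Sigma$ be $\dot y=-y+\gamma u$, with $\gamma>0$, $\lambda=1$ and $s=u^2-y^2$. Then $\Sigma$ has no storage. If $\gamma$ is small enough, no loop with an environment of degree $0$ or $1$ has a nonconstant periodic solution.
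\end{prop}
\begin{proof}
With $Y=e^t\delta y$, the weighted supply is $\int(\dot Y^2/\gamma^2-Y^2)\,dt$. It is negative for a long enough pulse, so there is an active variation.

Consider a nonconstant periodic solution. Let $\rho$ be the coordinate of $z$ along the negative eigenvector of $J$, with $\rho=0$ for degree $0$. Call two times $t,t'$ \emph{paired} if $\rho(t)=\rho(t')$. For paired times, apply \eqref{eq:incremental} to the two shifted solutions. Its first term is nonnegative. If $y$ were constant, $u$ would be constant too, and paired times would have $z(t)=z(t')$. This is impossible, since $\rho$ cannot be injective on a closed curve. Hence
$$
a=\max_{t,\ 0<h\le1}\frac{|y(t)-y(t-h)|}{\sqrt h}
$$
is positive. It is attained at some $(t_0,h)$, because $y$ is $C^1$ and periodic.

For paired times, put $\Delta y(\theta)=y(t+\theta)-y(t'+\theta)$ and $Y=e^\theta\Delta y$. In $L^2(-\infty,0)$, \eqref{eq:incremental} gives $\|\dot Y\|\le\gamma\|Y\|$, so $\sup|Y|^2\le2\gamma\|Y\|^2$. Also $|\Delta y(\theta)|\le|Y(0)|+2a(1+|\theta|)$, so $\|Y\|\le|Y(0)|+4a$. For $\gamma\le\frac18$ it follows that $\|Y\|\le8a$. Therefore
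\begin{equation}
\label{eq:paired}
\sup_{[-1,0]}|\Delta y|+\|\Delta\dot y\|_{L^2(-1,0)}\le c_0a\sqrt\gamma
\end{equation}
with an absolute constant $c_0$. Define
$$
W(t)=\begin{cases}\int_{t-h}^ty(\theta)\,d\theta&\text{if }h>\frac12,\\[1mm]
\int_{t-h}^t\big(y(\theta)-y(\theta-h)\big)d\theta&\text{if }h\le\frac12 .\end{cases}
$$
By \eqref{eq:paired}, there is an absolute constant $c$ such that paired times satisfy
\begin{equation}
\label{eq:close}
\begin{aligned}
|W(t)-W(t')|&\le c\sqrt\gamma\,ah^{3/2},\\
|\dot W(t)-\dot W(t')|&\le c\sqrt\gamma\,ah^{1/2}.
\end{aligned}
\end{equation}
By the choice of $(t_0,h)$, $|\dot W(t_0)|\ge(2-\sqrt2)a\sqrt h$ in both cases. Change the sign of $W$ if necessary, so that $\dot W(t_0)>0$. Over a time $\theta\le1$, $\dot W$ varies by at most $4a\sqrt\theta$. So $\dot W\ge a\sqrt h/4$ on $[t_0,t_1]$, where $t_1=t_0+h/256$, and $W(t_1)-W(t_0)\ge ah^{3/2}/1024$.

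Let $c\sqrt\gamma<1/2048$. By \eqref{eq:close}, $\rho(t_0)\ne\rho(t_1)$. By periodicity, there is an interval $[t_2,t_3]$ on which $\rho$ travels from $\rho(t_1)$ back to $\rho(t_0)$ and stays between these values. Each time in it is paired with a time in $[t_0,t_1]$, so $\dot W>0$ on $[t_2,t_3]$. But \eqref{eq:close} also gives
$$
W(t_3)-W(t_2)\le W(t_0)-W(t_1)+2c\sqrt\gamma\,ah^{3/2}<0,
$$
a contradiction.
\end{proof}

\section{Conclusions}

For minimal systems, positive rates, supplies that satisfy \eqref{eq:supply}, and environments of degree at least two, differential dissipativity is the exact boundary between dominance and arbitrary dynamics. For linear systems the boundary is the matrix inequality of \cite{FS17}. For admissibly stabilizable systems, the count $p+q$ is exact as well.

The realized dynamics are slow and occur near a periodic trajectory, and the order of the environment grows with their dimension. It would be useful to know how large an attractor can be when the Jacobians of the environment obey a fixed bound. Two other questions remain open. One is whether a general storage of degree $p\ge1$ bounds the dimension of invariant sets, and not only the number of dominant directions. The other is to find the exact condition for environments of degree zero or one, where Proposition \ref{prop:low} shows that simple behavior does not require dissipativity at the rate of the environment.

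\appendix

\begin{proofof}{Proposition \ref{prop:direct}}
Along a solution in $\Omega$ and for integer $j$, put $\xi_j=e^{\lambda j}\delta X(j)$. Let $V_j$ be the value of $e^{2\lambda t}(S+\delta z^TJ\delta z)$ at $t=j$. If $\delta z$, $\delta y$ and $\delta u$ vanish on a unit interval, then so does $\delta x$. Adding \eqref{eq:dissipation} to the weighted integral of \eqref{eq:env}, and using compactness, we get
\begin{equation}
\label{eq:decrease}
V_{j+1}\le V_j-c_1|\xi_j|^2,\qquad|V_j|\le c_2|\xi_j|^2,
\end{equation}
with $0<c_1<c_2$ uniform on $\Omega$. Put $b=c_1/c_2$.

If $V_m\ge0$, then $0\le V_{j+1}\le(1-b)V_j$ for $j<m$. Hence $|\xi_j|^2\le b^{-1}(1-b)^j|\xi_0|^2$ for $0\le j<m$. The condition $V_m\ge0$ holds on a subspace of codimension $p+q$. Pull it back to time $0$ and take a limit point as $m\to\infty$. This gives a subspace $\mathcal T$ of codimension $p+q$ on which the estimate holds for all $j\ge0$.

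Likewise, $V_{-m}\le0$ gives $-V_{j+1}\ge(1+b)(-V_j)\ge0$ for $j\ge-m$. Hence $|\xi_{-j}|^2\le b^{-1}(1+b)^{1-j}|\xi_0|^2$ for $1\le j\le m$. In the limit we obtain a subspace $\mathcal D$ of dimension $p+q$ on which this holds for all $j\ge1$. These two estimates give \eqref{eq:splitting}.

By \eqref{eq:decrease}, $V_0\ge c_1|\xi_0|^2$ if $\xi_j$ is bounded in the future, and $V_0\le0$ if it is bounded in the past. The two spaces so defined meet only at $0$, and they contain $\mathcal T$ and $\mathcal D$. By dimension they equal $\mathcal T$ and $\mathcal D$, which are therefore complementary and invariant.

If $S=\delta x^TP\delta x$, put $\mathbf P=\diag(P,J)$. As in \cite{FS19}, integration along segments shows that $e^{2\lambda t}\Delta X^T\mathbf P\Delta X$ is nonincreasing. On $\Omega$ it tends to zero as $t\to-\infty$, so $\Delta X^T\mathbf P\Delta X\le0$. Thus $\Omega$ is a Lipschitz graph over a subset of the negative eigenspace of $\mathbf P$.
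\end{proofof}

\begin{proofof}{Corollary \ref{cor:planar}}
Suppose that $\Sigma$ has no storage of degree $0$. By Theorems \ref{thm:dichotomy} and \ref{thm:degree}, environments of degree $2$ realize all models of some dimension $d\ge3$. Choose a model whose attractor is the suspension of a planar Plykin attractor \cite{Plykin}, with contraction in the other $d-3$ directions.

Suppose now that $\Sigma$ has a storage $S\ge0$. Take two solutions in a compact invariant set, and let $v,v'$ be their signals $u-Ky$. For $T>1$ and $\sigma\in[0,1]$, let $x_\sigma$ be the trajectory with input $u=Ky+(1-\sigma)v+\sigma v'$ that starts at time $-T$ from the same convex combination of the two states. It exists because $f$ is globally Lipschitz. Its derivative in $\sigma$ is a variation with $\delta u=K\delta y+\Delta v$. By \eqref{eq:dissipation},
\begin{equation}
\label{eq:path}
\int_{-T}^0e^{2\lambda t}s(\delta y,K\delta y+\Delta v)\,dt\ge-ce^{-2\lambda T},
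\end{equation}
with $c$ independent of $T$ and $\sigma$. The integrand is concave in $\delta y$, and $\int_0^1\delta y\,d\sigma=\Delta y$. Averaging in $\sigma$ and letting $T\to\infty$ gives $\int_{-\infty}^0e^{2\lambda t}s(\Delta y,\Delta u)\,dt\ge0$.

Assume that $\Delta z(0)$ has no component in the negative eigenplane of $J$. Then \eqref{eq:incremental} forces $\Delta z$, $\Delta y$ and $\Delta u$ to vanish for $t\le0$. So $\Delta v=0$, and \eqref{eq:path} gives $\int_{-1}^0|\delta y|^2dt=O(e^{-2\lambda T})$. Observability is uniform over compact sets of initial states. Hence $|\delta x(-1)|=O(e^{-\lambda T})$ as long as $x_\sigma(-1)$ stays within unit distance of its value at $\sigma=0$. For large $T$ this holds for all $\sigma$, and letting $T\to\infty$ gives $\Delta x(-1)=0$. The two solutions coincide, so the projection on that plane is injective.
\end{proofof}

\begin{thebibliography}{99}

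\bibitem{Berger} G.~O. Berger and R.~M. Jungers. $p$-dominant switched linear systems. \emph{Automatica}, 132, 2021.

\bibitem{Brunovsky} P.~Brunovsk\'y. Controllability and linear closed-loop controls in linear periodic systems. \emph{J. Differential Equations}, 6, 1969.

\bibitem{Chen} C.~Chen, T.~Chaffey, and R.~Sepulchre. Graphical dominance analysis for linear systems: a frequency-domain approach. arXiv:2504.14394, 2025.

\bibitem{Colgate} J.~E. Colgate and N.~Hogan. Robust control of dynamically interacting systems. \emph{Int. J. Control}, 48(1):65--88, 1988.

\bibitem{Polacik} E.~N. Dancer and P.~Pol\'a\v{c}ik. Realization of vector fields and dynamics of spatially homogeneous parabolic equations. \emph{Mem. Amer. Math. Soc.}, 140, 1999.

\bibitem{EKZ} A.~Eden, V.~Kalantarov, and S.~Zelik. Counterexamples to regularity of Ma\~n\'e projections in the theory of attractors. \emph{Russian Math. Surveys}, 68(2), 2013.

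\bibitem{FS13} F.~Forni and R.~Sepulchre. On differentially dissipative dynamical systems. In \emph{9th IFAC Symposium on Nonlinear Control Systems}, 2013.

\bibitem{FS17} F.~Forni and R.~Sepulchre. A dissipativity theorem for $p$-dominant systems. arXiv:1709.06155, 2017.

\bibitem{FS19} F.~Forni and R.~Sepulchre. Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Automat. Control}, 64(6):2340--2351, 2019.

\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840. Springer, 1981.

\bibitem{KhongKao} S.~Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. arXiv:1905.10600, 2019.

\bibitem{KhongSchaft} S.~Z. Khong and A.~van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. arXiv:1707.00148; \emph{Automatica}, 2018.

\bibitem{Lewowicz} J.~Lewowicz. Lyapunov functions and topological stability. \emph{J. Differential Equations}, 38, 1980.

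\bibitem{Miranda} F.~A. Miranda-Villatoro, F.~Forni, and R.~Sepulchre. Analysis of Lur'e dominant systems in the frequency domain. \emph{Automatica}, 98, 2018.

\bibitem{Padoan} A.~Padoan, F.~Forni, and R.~Sepulchre. The $\mathcal H_{\infty,p}$ norm as the differential $\mathcal L_{2,p}$ gain of a $p$-dominant system. arXiv:1909.12202, 2019.

\bibitem{Plykin} R.~V. Plykin. Sources and sinks of A-diffeomorphisms of surfaces. \emph{Math. USSR Sbornik}, 23, 1974.

\bibitem{Smith} R.~A. Smith. Existence of periodic orbits of autonomous ordinary differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 85, 1980.

\bibitem{Stramigioli} S.~Stramigioli. Energy-aware robotics. In \emph{Mathematical Control Theory I}, pages 37--50. Springer, 2015.

\bibitem{Schaft} A.~van der Schaft. Cyclo-dissipativity revisited. arXiv:2003.10143, 2020.

\bibitem{Vanderbauwhede} A.~Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. In \emph{Dynamics Reported}, volume~2, 1989.

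\bibitem{Willems} J.~C. Willems. Dissipative dynamical systems, parts I and II. \emph{Arch. Rational Mech. Anal.}, 45(5):321--393, 1972.

\end{thebibliography}

\end{document}
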